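# Weighted Distillation with Reused Examples: The Sample Complexity of Multi-Pass SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distillation with unlabeled examples, the teacher's errors can be cancelled in expectation by reweighting the student's loss. For a linear student, the reweighted losses are smooth and possibly non-convex, while their mean is convex. Iliopoulos et al. showed that multi-pass SGD, which draws from a fixed dataset with replacement, then visits a point of excess risk $\epsilon$ given about $(dL)^2/\epsilon^2$ examples and $\epsilon^{-4}$ iterations. Here $d$ is the number of features and $L$ the number of classes. We show that, under the same assumptions, $O(\epsilon^{-2})$ iterations and
$$O\left(\min\left\{\frac{\sqrt{dL}}{\epsilon^2},\ \frac{1}{\epsilon^3\log(1/\epsilon)}\right\}\right)$$
examples suffice. We also prove a lower bound, which matches up to one logarithm once $dL$ is polylogarithmic, and up to a constant once $dL\ge\epsilon^{-2}$. It covers every polynomially long schedule of step sizes between $\mathrm{poly}(\epsilon)$ and $1$, and every way of selecting or averaging the iterates.

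## 1 Introduction

A student trained on labels produced by a teacher inherits the teacher's mistakes. Iliopoulos, Kontonis, Baykal, Menghani, Trinh and Vee [8] counter this by multiplying the loss of each example by a *debiasing weight*, chosen so that the expected weighted loss equals the risk on clean data. The weight depends on the student's parameters. Thus, even for a linear student and a convex loss, only the population objective is guaranteed to be convex.

With a fresh example at every step this causes no difficulty, and $O(\epsilon^{-2})$ examples give excess risk $\epsilon$. The harder case is multi-pass SGD, where each step draws an example uniformly from a fixed dataset. The theorem of [8] for this algorithm shows that SGD finds an approximate stationary point, and that all such points generalize once there are about $(dL)^2/\epsilon^2$ examples.

This paper determines how many examples the algorithm needs. Write $D=dL$. A sharper uniform convergence argument lowers the requirement to $D/\epsilon^2$, and we show that no argument covering all stationary points can do better. SGD itself does better, because only the examples it has already drawn can bias its next step. Most of our work goes into showing that this remaining bias can be exploited by a smooth objective, whatever the schedule.

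With the regularity parameters treated as constants, we prove the following.

- **Upper bound.** The average of $O(\epsilon^{-2})$ iterates has excess risk at most $\epsilon$ given $O(\min\{\sqrt D/\epsilon^2,\ 1/(\epsilon^3\log(1/\epsilon))\})$ examples. For weights that see the parameters only through the prediction, such as the explicit weights of [8], $D$ can be replaced by $L$.
- **Lower bound.** With a logarithmic factor fewer examples, the entire convex hull of the iterates can miss the target. In high dimension the sample complexity is $\Theta(1/(\epsilon^3\log(1/\epsilon)))$, so sampling with replacement is polynomially worse than a single pass.
- **Any number of passes.** For every constant step size up to $1$, we determine the worst-case risk of the averaged iterate as a function of the number of steps, up to one logarithm.

### 1.1 Related work

**Uniform convergence of gradients.** Mei, Bai and Montanari [14] give bounds of order $\widetilde O(\sqrt{D/N})$ for $N$ examples. Foster, Sekhari and Sridharan [6] give norm-based bounds using Maurer's contraction inequality [13], which we also use. Applied to the whole dataset, these tools lead to about $D/\epsilon^2$ examples.

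**Convexity in expectation.** Kale, Sekhari and Sridharan [9] show that regularized empirical risk minimization and full-batch gradient descent are suboptimal when only the population risk is convex. Their lower bound for gradient descent uses non-smooth losses. Their multi-epoch algorithm uses a fixed order, so it begins with a single-pass run.

**Sampling with replacement.** The closest work is that of Koren, Livni, Mansour and Sherman [10]. They prove that SGD with replacement attains the optimal rate $O(N^{-1/2})$ when *each* loss is convex. We borrow their decomposition of a draw into a fresh or a repeated example. In our setting that decomposition alone gives $O(\epsilon^{-3})$ examples, and our lower bound shows that their theorem does not extend. Vansover-Hager, Koren and Livni [16] prove overfitting for non-smooth convex losses after order $N\log N$ draws, which early stopping avoids. Blanc [2] obtains a related square-root saving from subsampling in adaptive data analysis. Our stability argument follows the framework of [7, 11].

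**Lower-bound techniques.** The use of exponentially many well-separated directions is due to Feldman [5]. Recording the sample in the iterate, and then steering the iterate toward a bad direction, appears in [1, 4, 10, 12, 15, 16], which treat non-smooth losses. We adapt both ideas. To keep the loss smooth and its mean convex, we steer with a tiny mean-zero term and let the repeated examples amplify it.

### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the statistical arguments, and Appendix B analyzes SGD.

## 2 Weighted distillation with reused examples

We work in the model of the optimization results of [8].

### 2.1 Multiclass classification

The student predicts $\Theta x\in\mathbb R^L$ on input $x\in\mathbb R^d$. Its parameter lies in $\mathcal B=\{\Theta\in\mathbb R^{L\times d}:\|\Theta\|\le1\}$. Norms are Euclidean or Frobenius, except that Hessians are measured in operator norm. Logarithms are natural.

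The loss $\ell(y,\cdot)$ is convex for every label $y\in\mathbb R^L$. For the clean distribution $\mathbb P$, the risk and the excess risk are
$$R(\Theta)=\mathbb E_{(x,y)\sim\mathbb P}\,\ell(y,\Theta x),\qquad \mathcal E(\Theta)=R(\Theta)-\min_{\mathcal B}R .$$
The learner sees examples $z=(x,y)$ from a noisy distribution $\mathbb D$ with the same $x$-marginal.

### 2.2 Debiasing weights

**Definition 2.1 (Debiasing Weights).** A weight function $w$ is *debiasing* if the weighted loss $q(\Theta;z)=w(z;\Theta)\,\ell(y,\Theta x)$ satisfies $\mathbb E_{z\sim\mathbb D}\,q(\Theta;z)=R(\Theta)$ on $\mathcal B$.

**Definition 2.2 (Regularity Assumptions).** Inputs satisfy $\|x\|\le R_x$. On the ball of radius $R_x$, each $\ell(y,\cdot)$ is twice differentiable, with value, gradient and Hessian bounded by $M_\ell,L_\ell,B_\ell$. On $\mathcal B$, each $w(z;\cdot)$ is twice differentiable, with corresponding bounds $M_w,L_w,B_w$.

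An *instance* is a tuple $(\mathbb P,\mathbb D,\ell,w)$ satisfying both definitions. Let $G,B\ge1$ bound the gradient and Hessian of $q$, and put $\kappa=G+2B$. If all the parameters above are at least $1$, the product rule allows
$$G=L_wM_\ell+R_xM_wL_\ell,\qquad B=B_wM_\ell+2R_xL_wL_\ell+R_x^2M_wB_\ell .$$

Call $w$ *prediction-based* if it depends on $\Theta$ only through $\Theta x$. The explicit weights of [8] have this property. If the true label is replaced by $y_{\rm adv}$ with probability $\pi(x)$, they are
$$w=\left(1+\pi(x)\left(\frac{\ell(y_{\rm adv},\Theta x)}{\ell(y_{\rm true},\Theta x)}-1\right)\right)^{-1}.\tag{1}$$

Every result below, including each lower bound, holds in two versions: with $D=dL$ for general weights, and with $D=L$ for prediction-based weights.

### 2.3 The algorithm

Multi-pass SGD receives i.i.d. examples $z_1,\dots,z_N\sim\mathbb D$ and deterministic step sizes $\eta_t$. It draws independent uniform indices $I_t\in[N]$ and sets
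$$\Theta_1=0,\qquad \Theta_{t+1}=\mathrm{proj}_{\mathcal B}\big(\Theta_t-\eta_t\nabla q(\Theta_t;z_{I_t})\big).$$
It returns $\Theta_1,\dots,\Theta_T$, whose average we denote by $\overline\Theta$.

The multi-pass theorem of [8] takes $N=\mathrm{poly}\cdot(dL)^2/\epsilon^2$ and $T=\mathrm{poly}/\epsilon^4$, where poly is a polynomial in the regularity parameters. It states that, with probability 99%, some returned point has excess risk at most $\epsilon$.

## 3 Theoretical results

The cost of reusing examples during $n$ draws is measured by
$$\beta(n)=\min\left\{\frac nN,\ \frac{\sqrt{Dn}}N,\ \sqrt{\frac DN},\ 1\right\}.$$
Equivalently, $\beta(n)=\min\{m,\sqrt{Dm}\}/N$ with $m=\min\{n,N\}$. This function is nondecreasing, and $\beta(\lambda n)\ge\lambda\beta(n)$ for $0<\lambda\le1$.

**Theorem 3.1 (Generalization of Reweighted Multi-Pass SGD).** For every instance, every $N,T$ and every constant step size $\eta$,
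$$\mathbb E\,\mathcal E(\overline\Theta)\le\frac1{2\eta T}+\frac{\eta G^2}2+4\kappa\,\beta(T).\tag{2}$$
Moreover, let $\epsilon\in(0,1)$, $T=\lceil(500\kappa/\epsilon)^2\rceil$ and $\eta=1/(\kappa\sqrt T)$. If
$$N\ge\min\left\{\sqrt D\,T,\ \frac{5T^{3/2}}{\log T}\right\},$$
then $\mathcal E(\overline\Theta)\le\epsilon$ with probability at least 99%. The same holds for $\min_{t\le T}\mathcal E(\Theta_t)$.

For the lower bounds, call an instance *$H$-tame* if $\kappa,R_x,M_w,L_w,B_w=O(1)$ and $M_\ell,L_\ell,B_\ell=O(\lceil(\log H)/L\rceil)$, with absolute implied constants. In particular, $G$ and $\kappa$, the only regularity parameters entering Theorem 3.1, are constant. All the regularity parameters are constant when $L\ge\log H$. Below, $C$ is a sufficiently large absolute constant and $c>0$ a sufficiently small one.

**Theorem 3.2 (Lower Bound for Every Schedule).** Let $\epsilon>0$, $H,N\ge C$, $T\le H$ and $D\ge C\log H$. Fix any step sizes $\eta_t\in[1/H,\bar\eta]$, where $\bar\eta\le1$. Suppose that
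$$\beta(n)\ge C\epsilon\log H,\qquad\text{where }\ n=\max\left\{\frac1{\epsilon^2},\frac1{\epsilon\bar\eta}\right\}.$$
Then there is an $H$-tame instance on which, with probability at least 99%, every convex combination of $\Theta_1,\dots,\Theta_T$ has excess risk greater than $\epsilon$.

The conclusion covers early stopping, model selection and weighted averaging, even when these use the true risk.

**Corollary 3.3 (Sample Complexity).** Fix $A\ge3$, let $\epsilon$ be sufficiently small, and put $H=\epsilon^{-A}$. Suppose $D\ge\log^2H$ and
$$C\le N\le\frac{\min\{\sqrt D,1/\epsilon\}}{C^2\epsilon^2\log H}.$$
Then every schedule of at most $H$ steps in $[1/H,1]$ fails in the sense of Theorem 3.2. Hence, for $\kappa$ a large enough constant, the sample size in Theorem 3.1 is optimal among these schedules up to a factor $O(\log(1/\epsilon))$. For $D\ge\epsilon^{-2}$ it is optimal up to a factor depending only on $A$.

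*Proof.* Each of the four terms defining $\beta(\epsilon^{-2})$ is at least $C\epsilon\log H$. For $\sqrt{D/N}$ this uses $D\ge\log^2H$. Apply Theorem 3.2 with $\bar\eta=1$. ∎

The bound (2) is also nearly tight for each individual tuning, however many passes are made.

**Theorem 3.4 (Worst-Case Learning Curve).** Let $T,N\ge C$ and $D\ge C\log T$. For every constant step size $\eta\in(0,1]$ there is a $T$-tame instance on which, with probability at least 99%,
$$\mathcal E(\overline\Theta)\ge c\min\left\{1,\ \frac1{\eta T}+\eta+\frac{\beta(T)}{\log T}\right\}.$$

Finally, we give the exact order for the stationary points of $\widehat R=\frac1N\sum_iq(\cdot;z_i)$, which underlie the analysis in [8]. Call $\Theta\in\mathcal B$ *$\epsilon$-stationary* if $\langle\nabla\widehat R(\Theta),\Theta-\Theta'\rangle\le\epsilon\|\Theta-\Theta'\|$ for all $\Theta'\in\mathcal B$.

**Proposition 3.5 (Stationary Points Need $\Theta(D/\epsilon^2)$ Examples).** On every instance, with probability at least 99%, all $\epsilon$-stationary points have excess risk at most $2\epsilon+400\kappa\beta(N)$. Conversely, if $D,N\ge C$, there is an instance with constant regularity parameters on which, with probability at least 99%, every minimizer of $\widehat R$ has zero gradient and excess risk at least $c\beta(N)$.

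## 4 Conclusion

Under the assumptions of [8], multi-pass SGD needs about $\min\{\sqrt D,1/\epsilon\}/\epsilon^2$ examples. This lies between the $\epsilon^{-2}$ of a single pass and the $D/\epsilon^2$ needed for all stationary points to generalize. The tuning in Theorem 3.1 takes at most $N$ steps, and Theorem 3.4 gives the cost of running longer.

A logarithmic gap remains for $D<\epsilon^{-2}$. The lower bounds are worst-case statements over Definitions 2.1 and 2.2. Their weights are designed for the given schedule and sample size, and are not of the form (1). Better bounds may hold for (1) with particular losses, or for step sizes that adapt to the data.

## A Extended theory: statistical aspects

**Notation.** Let $\Theta^*$ minimize $R$ on $\mathcal B$, and put
$$\psi(\Theta;z)=\langle\nabla q(\Theta;z),\Theta-\Theta^*\rangle,\qquad \Psi(\Theta)=\mathbb E_z\,\psi(\Theta;z).$$
The function $\psi(\cdot;z)$ is $\kappa$-Lipschitz and bounded by $2G$. Since $\mathbb E\nabla q=\nabla R$ and $R$ is convex, we have $\mathcal E\le\Psi$. We set $\mathrm{sgn}(0)=1$ and apply $\mathrm{sgn}$ to vectors coordinatewise. For symmetrization and Hoeffding's inequalities, see [3].

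### A.1 The bias of a set of examples

**Lemma A.1 (Vector Contraction [13]).** Let $\mathcal S$ be countable. Suppose that $f_i:\mathcal S\to\mathbb R$ and $g_i:\mathcal S\to\mathbb R^n$ satisfy $f_i(s)-f_i(s')\le\|g_i(s)-g_i(s')\|$ for all $s,s'$. For independent uniform $\omega_i\in\{\pm1\}$ and $\Omega_i\in\{\pm1\}^n$,
$$\mathbb E\sup_s\sum_i\omega_if_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_i\langle\Omega_i,g_i(s)\rangle .$$

**Lemma A.2.** The variable $Z_m=\sup_{\Theta\in\mathcal B}\sum_{i=1}^m(\Psi(\Theta)-\psi(\Theta;z_i))$ is nonnegative, and $\mathbb EZ_m\le4\kappa\min\{m,\sqrt{Dm}\}$.

*Proof.* Taking $\Theta=\Theta^*$ gives $Z_m\ge0$, and boundedness gives $Z_m\le4Gm$. By continuity we may restrict the supremum to a countable dense set. Symmetrization and Lemma A.1 with $g_i(\Theta)=\kappa\Theta$ give
$$\mathbb EZ_m\le2\sqrt2\,\kappa\,\mathbb E\Big\|\sum_i\Omega_i\Big\|\le4\kappa\sqrt{dLm}.$$

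For prediction-based weights, let $\hat x_i=x_i/\|x_i\|$, or $0$ if $x_i=0$, and let $P_i=\hat x_i\hat x_i^{\top}$. Then $q(\Theta;z_i)=q(\Theta P_i;z_i)$. Hence $\nabla q(\Theta;z_i)=\nabla q(\Theta P_i;z_i)P_i$ and $\psi(\Theta;z_i)=\psi(\Theta P_i;z_i)$. We may therefore use $g_i(\Theta)=\kappa\Theta\hat x_i\in\mathbb R^L$. The claim follows from $\mathbb E\|\sum_i\Omega_i\hat x_i^\top\|\le\sqrt{Lm}$. ∎

### A.2 A statistic that attains this bias

The next lemma shows that $k$ bits computed from $m$ draws can have bias $\sqrt{km}/N$ on the dataset. Let $\xi_i=\omega_ie_{J_i}\in\mathbb R^k$ for $i\in[N]$, where the signs $\omega_i$ and the types $J_i\in[k]$ are independent and uniform.

**Lemma A.3.** There are absolute constants $C_0$ and $c_0\in(0,1/2]$ with the following property. Let $k\le m\le N$ and $km\ge C_0N$. Put
$$v=\mathrm{sgn}\Big(\sum_{t=1}^m\xi_{I_t}\Big),\qquad b=\frac1N\sum_{i=1}^N\langle v,\xi_i\rangle .$$
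Then $b\ge c_0\sqrt{km}/N$ with probability at least $0.997$.

*Proof.* Let $n_i$ count the occurrences of $i$ among $I_1,\dots,I_m$. Put $m_j=\sum_{i:J_i=j}n_i$ and $Q_j=\sum_{i:J_i=j}n_i^4$.

The first four factorial moments of $n_i$ are at most $m/N$, so $\mathbb En_i^4\le15m/N$. Counting pairs of draws with the same type gives
$$\mathbb E\sum_jm_j^2\le m+m^2(1/N+1/k)\le3m^2/k.$$
By Markov's inequality, with probability at least $0.998$,
$$\sum_jQ_j\le15000\,m,\qquad\sum_jm_j^2\le3000\,m^2/k.\tag{3}$$

Condition on indices and types satisfying (3). Then $Nb=\sum_jX_j$, where the variables $X_j=v_j\sum_{i:J_i=j}\omega_i$ are independent and $\sum_j\mathbb EX_j^2=N$.

Fix $j$, and let $\varrho_i=\mathbb E[v_j\omega_i]$ for $i$ of type $j$. Since $v_j$ is nondecreasing in each sign, $\varrho_i\ge0$. Also $\sum\varrho_i=\mathbb EX_j$, and Bessel's inequality gives $\sum\varrho_i^2\le1$. The inequalities of Khintchine and Hölder yield
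$$\sqrt{m_j/3}\le\mathbb E\Big|\sum_{i:J_i=j}n_i\omega_i\Big|=\sum_{i:J_i=j}n_i\varrho_i\le Q_j^{1/4}(\mathbb EX_j)^{1/2}\Big(\sum_{i:J_i=j}\varrho_i^2\Big)^{1/4}.$$
Drop the last factor, multiply by $\sqrt{m_j}$ and sum over $j$. A second use of Hölder's inequality gives
$$m\le\sqrt3\,\Big(\sum_j\mathbb EX_j\Big)^{1/2}\Big(\sum_jQ_j\Big)^{1/4}\Big(\sum_jm_j^2\Big)^{1/4}.$$
By (3), $\sum_j\mathbb EX_j\ge2c_0\sqrt{km}$ for an absolute $c_0>0$. Chebyshev's inequality bounds the conditional failure probability by $N/(c_0^2km)$, which is at most $0.001$ for $C_0$ large. ∎

### A.3 Building instances

The *$C^2$-norm* of a function is the supremum, over the unit ball, of the norms of its value, gradient and Hessian.

**Lemma A.4 (From Smooth Losses to Weights).** Let $\mathsf z$ be a random variable with finite range, and let each $F(\cdot;\mathsf z):\mathbb R^D\to\mathbb R$ have $C^2$-norm $O(1)$. Suppose that $\mathbb EF(\theta;\mathsf z)=\sum_{j\le n_0}f_j(\theta_j)$, where
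$$f_j(0)=0,\qquad0\le f_j''\le1,\qquad\sum_jf_j'(0)^2\le1.$$
Then $F$ plus a constant is the weighted loss of an instance with $\kappa,R_x,M_w,L_w,B_w=O(1)$ and $M_\ell,L_\ell,B_\ell=O(\lceil n_0/L\rceil)$.

*Proof.* For general weights, identify $\theta$ with $\Theta$, read column by column. For prediction-based weights, identify it with the first column. Let $\nu=\lceil n_0/L\rceil$, and let $\ell_i:\mathbb R^L\to\mathbb R$ be the sum of the $f_j$ belonging to column $i\le\nu$. Each $\ell_i$ is convex, with $C^2$-norm $O(1)$.

Draw $i\in[\nu]$ uniformly and independently of $\mathsf z$, and let $x=e_i$. Choose distinct label vectors $y_{i,\mathsf z}$. The noisy label is $y_{i,\mathsf z}$, and the clean label is $y_{i,\mathsf z_0}$ for a fixed $\mathsf z_0$. For a large absolute constant $A_0$, set
$$\ell(y_{i,\mathsf z},\cdot)=\nu(A_0+\ell_i),\qquad w=\frac{A_0+F(\theta;\mathsf z)/\nu}{A_0+\ell_i(\Theta e_i)}.$$
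Then $q=\nu A_0+F$ and $R=\nu A_0+\sum_jf_j=\mathbb Eq$. On $\mathcal B$, the weight is positive and its denominator is at least $1$, which gives the stated bounds. In the prediction-based version $\nu=1$ and $\theta=\Theta x$, as required. ∎

We use two further ingredients.

**A code.** There are unit vectors $c_v\in\mathbb R^{12k}$, indexed by $v\in\{\pm1\}^k$, with $|\langle c_v,c_{v'}\rangle|\le1/2$ for $v\ne v'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^ke^{-3k/2}<1$. The points $\pm c_v$ are then at pairwise distance at least $1$.

**A cutoff.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$, vanishes on $[1/4,\infty)$, and has $|\chi'|\le10$. The first two derivatives of $\chi(\|\cdot\|)$ are bounded independently of the dimension.

### A.4 The proof of Proposition 3.5

An $\epsilon$-stationary point satisfies
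$$\mathcal E(\Theta)\le\Psi(\Theta)\le\langle\nabla\widehat R(\Theta),\Theta-\Theta^*\rangle+Z_N/N\le2\epsilon+Z_N/N.$$
Lemma A.2 and Markov's inequality give the upper bound.

For the lower bound, take $k=\min\{N,\lfloor D/26\rfloor\}$ and $\gamma=c_0\sqrt{k/N}$. Apply Lemma A.4 to
$$F(o,u;\xi)=\gamma o^2-\sum_v\langle v,\xi\rangle\,\chi\big(\|2(o,u)-(1,c_v)\|\big),\qquad(o,u)\in\mathbb R\times\mathbb R^{12k}.$$
Its mean is $\gamma o^2$. The bumps have disjoint supports, which lie in the interior of the unit ball and in $\{o\ge3/8\}$.

By Lemma A.3 with $m=N$, with probability at least $0.997$ the empirical mean of $F$ is at most $\gamma/4-\gamma<0$ at the center of some bump. It is nonnegative outside the bumps. Every minimizer therefore lies in a bump, has zero gradient, and has excess risk at least $9\gamma/64\ge c\beta(N)$. ∎

## B Extended theory: optimization aspects

### B.1 The proof of Theorem 3.1

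Projection is nonexpansive, so
$$\|\Theta_{t+1}-\Theta^*\|^2\le\|\Theta_t-\Theta^*\|^2-2\eta\,\psi(\Theta_t;z_{I_t})+\eta^2G^2.$$
Put $\mathrm{bias}_t=\mathbb E[\Psi(\Theta_t)-\psi(\Theta_t;z_{I_t})]$. Summing over $t$ and using $\mathcal E\le\Psi$ gives
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(\Theta_t)\le\frac1{2\eta T}+\frac{\eta G^2}2+\max_{t\le T}\mathrm{bias}_t.\tag{4}$$
We bound the bias in two ways.

**Uniform convergence on the examples already drawn.** Condition on $I_1,\dots,I_{t-1}$, and let $S_t$ be the set of these indices. The examples outside $S_t$ are independent of $\Theta_t$, and those in $S_t$ are still i.i.d. Since $|S_t|\le\min\{T,N\}$, Lemma A.2 gives
$$\mathrm{bias}_t=\frac1N\,\mathbb E\sum_{i\in S_t}\big(\Psi(\Theta_t)-\psi(\Theta_t;z_i)\big)\le4\kappa\beta(T).$$
Together with (4) and the convexity of $R$, this proves (2). If $N\ge\sqrt D\,T$, it also gives $\mathrm{bias}_t\le4\kappa/\sqrt T$.

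**Stability.** Let $\Theta'_t$ be the run with the same indices and with $z_1$ replaced by an independent copy $z_1'$. Put $\Delta_t=\|\Theta_t-\Theta'_t\|$. By symmetry among the examples,
$$\mathrm{bias}_t=\mathbb E[\psi(\Theta'_t;z_1)-\psi(\Theta_t;z_1)]\le\kappa\,\mathbb E\Delta_t.$$
Condition on $z_1,z_1'$, the past indices, and the examples in $S_t$. There are three cases.

- If $I_t=1$, which has probability $1/N$, then $\Delta_{t+1}^2\le2\Delta_t^2+8\eta^2G^2$.
- If $I_t\in S_t\setminus\{1\}$, which has probability at most $T/N$, then $\Delta_{t+1}^2\le(1+\eta B)^2\Delta_t^2$.
- Otherwise the example is fresh. Expand the square before projection. The cross term has mean $-2\eta\langle\nabla R(\Theta_t)-\nabla R(\Theta_t'),\Theta_t-\Theta_t'\rangle\le0$. So $\Delta_{t+1}^2$ has mean at most $(1+\eta^2B^2)\Delta_t^2$.

Consequently,
$$\mathbb E\Delta_{t+1}^2\le\Big(1+\eta^2B^2+\frac{2\eta BT+1}N\Big)\mathbb E\Delta_t^2+\frac{8\eta^2G^2}N .$$
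For $\eta=1/(\kappa\sqrt T)$ and $t\le T$, this gives $\mathbb E\Delta_t^2\le(8/N)\exp(1/4+2T^{3/2}/N)$. If $N\ge5T^{3/2}/\log T$, then
$$\mathbb E\Delta_t\le\frac{4\,T^{1/5}}{\sqrt N}\le\frac4{\sqrt T}\sqrt{\frac{\log T}{5\,T^{1/10}}}\le\frac4{\sqrt T}.$$

Under either condition on $N$, the right side of (4) is at most $5\kappa/\sqrt T\le\epsilon/100$. By Markov's inequality, $\frac1T\sum_t\mathcal E(\Theta_t)\le\epsilon$ with probability at least 99%. This quantity bounds both $\mathcal E(\overline\Theta)$ and $\min_t\mathcal E(\Theta_t)$. ∎

### B.2 The hard instance

The instance has two independent blocks. The first keeps the risk high unless SGD has just completed a long stretch of small steps. The second uses such a stretch to overfit.

Fix $\delta=10^{-3}$, $\sigma=\delta^2/8$ and a parameter $\gamma\in(0,\sigma]$. For $t\le T$, let $\tau(t)$ be the least $\tau\ge1$ with $\sum_{j=\tau}^{t-1}\eta_j\le\delta/\gamma$.

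- A time $t$ is *settled* if $\tau(t)>1$ and $\sum_{j=\tau(t)}^{t-1}\eta_j^2<\sigma^{-2}$.
- A time $t$ is *$m$-exposed* if some $\tau$ with $m<\tau<t$ satisfies
$$\sum_{j=\tau}^{t-1}\eta_j\ge\frac\delta{4\gamma},\qquad\sum_{j=\tau}^{t-1}\eta_j^2\le\sigma^{-2}.\tag{5}$$

Neither notion depends on the data.

**Proposition B.1.** There is an absolute constant $C_1$ such that the following holds whenever $H\ge C_1$, $T\le H$, $D\ge C_1\log H$ and all $\eta_t\in(0,1]$.

(a) There is an $H$-tame instance on which, with probability at least 99%, every convex combination of the iterates that gives weight at least $1/10$ to unsettled times has excess risk greater than $\gamma/15000$.

(b) Suppose also that all $\eta_t\ge1/H$, and that a positive integer $m\le N$ satisfies
$$\beta(m)\ge C_1\max\{\gamma\log H,\ m^{-1/2}\}.\tag{6}$$
Then the instance can be chosen so that, on the same event, the conclusion also holds for every convex combination that gives weight at least $9/10$ to $m$-exposed times.

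*Proof.* Define a convex function $W$ by $W(0)=W'(0)=0$ and $W''(r)=\min\{\max\{r,0\},1/2\}$. It vanishes for $r\le0$, and $W'(r)=r^2/2$ on $[0,1/2]$.

We construct losses $F_1$ and $F_2$ on disjoint coordinates, with independent data. We use $F_1+F_2$ for (b) when $m<T$. For (a), and for (b) when $m\ge T$, in which case no time is exposed, we use $F_1$ alone. We analyze the updates without projection, and check in Step 5 that they stay in the unit ball.

**Step 1: unsettled times.** Let $k_0=\lceil40000\log H\rceil$, $a\in\mathbb R^{k_0}$ and $\alpha=4\sqrt{k_0}\,a$. For uniform $\zeta\in\{\pm1\}^{k_0}$, put
$$F_1(a;\zeta)=\frac1{16k_0}\sum_{j=1}^{k_0}\Big(-\gamma\alpha_j+W(\alpha_j-1)-\frac\sigma2\zeta_j\alpha_j^2\Big).$$
Its Hessian in $a$ has norm at most $1$. At the origin its value is $0$ and its gradient has norm $\gamma/4$.

Fix one coordinate. Write $\alpha_t$ for its value at time $t$, and $\zeta_i$ for its sign in example $i$. Then
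$$\alpha_{t+1}=\alpha_t(1+\sigma\eta_t\zeta_{I_t})+\gamma\eta_t-\eta_tW'(\alpha_t-1).$$
This map is increasing in $\alpha_t$ and is positive at $0$. Since $W'(\delta)=4\sigma$, it preserves $[0,1+\delta]$.

Condition on all the indices, and fix an unsettled $t$. Put $Y_\tau=\sigma\sum_{j=\tau}^{t-1}\eta_j\zeta_{I_j}$. Grouping equal indices shows that $Y_\tau$ is a linear combination of independent signs. Its variance $V_\tau$ is nonincreasing in $\tau$ and is at least $\sigma^2\sum_{j=\tau}^{t-1}\eta_j^2$. Also $\mathbb Ee^{Y_\tau}\le e^{V_\tau/2}$. Unrolling the recursion gives
$$\alpha_t\le\alpha_\tau e^{Y_\tau}+\gamma\sum_{j=\tau}^{t-1}\eta_je^{Y_{j+1}}.\tag{7}$$

If $V_{\tau(t)}<1$, then $\tau(t)=1$, because $t$ is unsettled. In this case (7) gives $\mathbb E\alpha_t\le\delta\sqrt e$.

Otherwise, take the largest $\tau\ge\tau(t)$ with $V_\tau\ge1$. Since $\mathbb EY_\tau^4\le3V_\tau^2$, the Paley–Zygmund inequality and symmetry give $\Pr[Y_\tau\le-1/2]\ge3/32$. Using (7) and $\alpha_t,\alpha_\tau\le1+\delta$,
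$$\mathbb E\alpha_t\le(1+\delta)\,\mathbb E\min\{1,e^{Y_\tau}\}+\delta\sqrt e\le(1+\delta)\Big(1-\tfrac3{32}(1-e^{-1/2})\Big)+\delta\sqrt e<0.97.$$

Given the indices, the $k_0$ coordinates are independent. Hoeffding's inequality and a union bound show that, except with probability $He^{-k_0/20000}\le1/H$,
$$\text{the mean of the coordinates of }\alpha\text{ is at most }0.98\text{ at every unsettled time.}\tag{8}$$

**Step 2: the second block.** Let $k=\min\{m,\lfloor D/26\rfloor\}$, and let $\xi$ be distributed as in Section A.2. The block consists of a clock $s\in\mathbb R$, a memory $p\in\mathbb R^k$, an amplifier $u\in\mathbb R^{12k}$ and an output $o\in\mathbb R$. The two blocks use $k_0+13k+2\le D$ coordinates. Set
$$\mu=H^{-5},\qquad\rho=H^{-15},\qquad K=16(33\log H+4\sigma^{-2}).$$

The numbers $s_t=\frac1{4H}\sum_{j<t}\eta_j$ are at least $1/(4H^2)$ apart. Define gates for writing and reading by
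$$g_{\rm w}(s)=\sum_{t\le m}\eta_t^{-1}\chi(4H^2|s-s_t|),\qquad g_{\rm r}(s)=\sum_{m<t\le T}\chi(4H^2|s-s_t|).$$
Both are constant near every $s_t$. Their $C^2$-norms are $O(H^5)$ and $O(H^4)$, respectively.

Let $\phi$ be the convolution of
$$r\mapsto\tfrac12\min\big\{\max\{2\rho,|r|\},\ \max\{1/2-\rho-|r|,0\}\big\}$$
with a smooth even probability density supported in $[-\rho,\rho]$. Then $\phi$ is smooth, even, nonnegative and $\frac12$-Lipschitz. It equals $\rho$ on $[-\rho,\rho]$ and vanishes for $|r|\ge1/2$. Smoothing changes values by at most $\rho/2$. These facts give
$$\begin{aligned}\phi(r)&\le\tfrac12\min\{2\rho+|r|,\ 1/2-|r|\}&&\text{for }|r|\le1/2,\\ \phi(r)&\ge(2\rho+|r|)/8&&\text{for }|r|\le1/4.\end{aligned}\tag{9}$$

Put $\Phi(r)=\int_0^r(\phi(r')-\rho)\,dr'$ and $\Gamma(r)=1-\chi(|r|)$, and define
$$\begin{aligned}F_2={}&-\frac s{4H}+\frac\gamma2o^2+W(|o|-1/4)\\&-\mu\,g_{\rm w}(s)\langle p,\xi\rangle\\&-\rho\,g_{\rm r}(s)\sum_{M\in\mathbb Z^k}\chi(\|p/\mu-M\|)\,\langle\mathrm{sgn}\,M,\xi\rangle\,\langle c_{\mathrm{sgn}\,M},u\rangle\\&-\sum_{v\in\{\pm1\}^k}\ \sum_{\omega=\pm1}\langle v,\xi\rangle\,\chi\Big(\Big\|\frac u{\|u\|}-\omega c_v\Big\|\Big)\Big(\omega\Phi(\|u\|)+\frac{o\,\Gamma(\|u\|)}K\Big).\end{aligned}$$
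The last line vanishes for $0<\|u\|\le\rho$, and we set it to zero at $u=0$. The last three lines are linear in $\xi$ and so have mean zero. Thus $\mathbb EF_2$ is the first line, which is convex.

We check that $F_2$ has $C^2$-norm $O(1)$. In each sum the supports are disjoint, and $|\langle v,\xi\rangle|=1$. The second line has norm $O(\mu H^5)=O(1)$, and the third has norm $O(\rho H^4\mu^{-2})=O(1)$. In the fourth line, the $j$-th derivative of the angular factor is $O(\|u\|^{-j})$ for $j\le2$. This is compensated by $|\Phi^{(j)}(r)|\le r^{2-j}$ and by the vanishing of $\Gamma$ on $[0,1/8]$.

Lemma A.4, with $n_0\le k_0+2$, now turns either $F_1$ or $F_1+F_2$ into an $H$-tame instance.

**Step 3: the dynamics of the second block.** The gates have zero derivative at each $s_t$, so by induction the clock equals $s_t$ at time $t$. During the first $m$ steps, $u$ and $o$ stay at zero, and step $t$ adds $\mu\xi_{I_t}$ to $p$. Afterwards $p$ is fixed, because $g_{\rm w}(s_t)=0$ and the cutoffs are constant near the lattice point $p/\mu$.

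Let $v$ and $b$ be as in Lemma A.3, and put $h_t=\langle v,\xi_{I_t}\rangle\in\{\pm1\}$. The angular factors are constant near each nonzero point of the line $\mathbb Rc_v$. Differentiating $F_2$ therefore shows that $u_t=r_tc_v$ for $t>m$, where $r_{m+1}=o_{m+1}=0$ and
$$r_{t+1}=r_t+\eta_th_t\phi_t,\qquad\phi_t=\phi(r_t)+o_t\Gamma'(r_t)/K,\tag{10}$$
$$o_{t+1}=o_t+\eta_t\Big(\frac{h_t\Gamma(r_t)}K-\gamma o_t-\mathrm{sgn}(o_t)W'(|o_t|-1/4)\Big).\tag{11}$$
In (10), the third line of $F_2$ contributes $\rho$ to $\phi_t$, and the fourth line contributes the rest.

We claim that $|r_t|,|o_t|\le1/2$ throughout. Suppose this holds at time $t$. The term $o_t\Gamma'(r_t)/K$ has magnitude at most $5/K\le1/128$. It vanishes unless $1/8\le|r_t|\le1/4$, where $\phi\ge1/64$. Hence
$$\phi(r_t)/2\le\phi_t\le3\phi(r_t)/2,\tag{12}$$
and (9) gives $|r_{t+1}|\le1/2$. The right side of (11) is increasing in $o_t$, and $W'(1/4)=1/32\ge1/K$. So $|o_{t+1}|\le1/2$ as well.

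**Step 4: exposed times.** The choice of $k$ gives $\sqrt{km}/N\ge\beta(m)/8$. By (6),
$$km/N\ge\sqrt m\,\beta(m)/8\ge C_1/8.$$
Thus Lemma A.3 applies when $C_1$ is large. Since $K=O(\log H)$, it shows together with (6) that, with probability at least $0.997$,
$$b\ge144K\gamma/\delta.\tag{13}$$
Condition on a dataset and on $I_1,\dots,I_m$ satisfying (13). The variables $h_t$, $t>m$, are then i.i.d. with mean $b$.

We follow the amplifier on a logarithmic scale. Let $U(r)=\int_0^r(2\rho+|r'|)^{-1}dr'$, so that $|U|\le15\log H$ on $[-1/2,1/2]$. For $|\vartheta|\le3/4$,
$$U\big(r+\vartheta(2\rho+|r|)\big)-U(r)=\int_0^\vartheta\frac{(2\rho+|r|)\,d\vartheta'}{2\rho+|r+\vartheta'(2\rho+|r|)|}\ge\vartheta-2\vartheta^2.\tag{14}$$
Indeed, the integrand differs from $1$ by at most $|\vartheta'|/(1-|\vartheta'|)\le4|\vartheta'|$.

Put $\lambda_j=\phi_j/(2\rho+|r_j|)$. By (9) and (12), $\lambda_j\in[0,3/4]$, and $\lambda_j\ge1/16$ when $|r_j|\le1/4$. When $|r_j|>1/4$ we have $\Gamma(r_j)=1$. In all cases,
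$$\Lambda_j:=\lambda_j+\Gamma(r_j)\in[1/16,2].$$
If $o_j\le1/4$, the term involving $W'$ in (11) is nonnegative. Then (10), (11) and (14) give
$$U(r_{j+1})+Ko_{j+1}\ge U(r_j)+Ko_j+\eta_j\Lambda_jh_j-K\gamma\eta_j-2\eta_j^2.\tag{15}$$

The factor $\Lambda_j$ is determined before $h_j$ is drawn. By Hoeffding's lemma, $\exp(\eta_j\Lambda_j(b-h_j)-2\eta_j^2)$ has conditional mean at most $1$. Apply Markov's inequality to the product of these terms over an interval, and take a union bound over the at most $H^2$ intervals. Except with probability $1/H$,
$$\sum_{j=i}^{t-1}\eta_j\Lambda_j(b-h_j)\le3\log H+2\sum_{j=i}^{t-1}\eta_j^2\qquad\text{for all }m<i\le t\le T.\tag{16}$$

Assume (16). Let $t$ be $m$-exposed, with $\tau$ as in (5). Suppose that $\tau\le i\le t$ and that $o_j\le1/4$ for all $i\le j<t$. Summing (15) gives
$$K(o_t-o_i)\ge\Big(\frac b{16}-K\gamma\Big)\sum_{j=i}^{t-1}\eta_j-4\sigma^{-2}-33\log H.$$
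By (13) and the definition of $K$,
$$o_t-o_i\ge\frac{8\gamma}\delta\sum_{j=i}^{t-1}\eta_j-\frac1{16}.\tag{17}$$

If this applied with $i=\tau$, we would get $o_t-o_\tau>1$, which is impossible. So there is a last $j\in[\tau,t)$ with $o_j>1/4$. By the monotonicity of (11), $o_{j+1}\ge1/4-1/K-\gamma\ge3/16$. Applying (17) with $i=j+1$ shows that
$$o_t\ge1/8\quad\text{at every }m\text{-exposed time.}\tag{18}$$

**Step 5: the excess risk.** At all times,
$$\|a\|\le(1+\delta)/4,\qquad|s|\le1/4,\qquad\|p\|\le H^{-4},\qquad\|u\|\le1/2,\qquad|o|\le1/2.$$
Every point satisfying these bounds lies in the unit ball, so the projection never acts. The events (8) and (18) hold together with probability at least $0.997-2/H\ge0.99$.

Suppose a convex combination gives weight at least $1/10$ to unsettled times. The mean of its $\alpha$-coordinates is at most $0.1\cdot0.98+0.9\cdot1.001=0.9989$. Replacing all of them by $1$ keeps the point feasible and lowers the risk by at least $0.0011\gamma/16>\gamma/15000$.

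Suppose instead that it gives weight at least $9/10$ to $m$-exposed times. Its output coordinate is at least $0.9/8-0.1/2=1/16$. Replacing this coordinate by $0$ keeps the point feasible and lowers the risk by at least $\gamma/512$. ∎

### B.3 The proof of Theorem 3.2

Take $\gamma=15000\epsilon$. Since $\beta\le1$, the hypothesis gives $\gamma\le\sigma$ for $C$ large. In particular, $\delta/\gamma\ge8000$.

Let $t$ be settled. By the minimality of $\tau(t)>1$, we have $\sum_{j=\tau(t)}^{t-1}\eta_j>\delta/\gamma-1$. Let $\tau$ be the first index with $\sum_{j=\tau(t)}^{\tau-1}\eta_j\ge\delta/(4\gamma)$. The steps from $\tau$ to $t-1$ sum to more than $3\delta/(4\gamma)-2$, so (5) holds.

Now consider the steps from $\tau(t)$ to $\tau-1$. The Cauchy–Schwarz inequality and the bound $\eta_j\le\bar\eta$ give
$$\tau-\tau(t)\ge\max\left\{\Big(\frac{\sigma\delta}{4\gamma}\Big)^2,\ \frac\delta{4\gamma\bar\eta}\right\}\ge c_1n$$
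for an absolute $c_1\in(0,1]$. Hence every settled time is $m$-exposed for $m=\min\{N,\lceil c_1n\rceil\}$.

We verify (6). First, $\beta(m)\ge c_1\beta(n)\ge c_1C\epsilon\log H$. Second, if $m=N$, then $\sqrt m\,\beta(m)=\min\{\sqrt N,\sqrt D\}$. Otherwise $m\ge c_1\epsilon^{-2}$, and $\sqrt m\,\beta(m)\ge c_1^{3/2}C\log H$. So (6) holds for $C$ large.

Every convex combination gives weight at least $1/10$ to unsettled times or at least $9/10$ to settled times. In both cases, Proposition B.1(b) shows that its excess risk exceeds $\gamma/15000=\epsilon$. ∎

### B.4 The proof of Theorem 3.4

Take $H=T$ and $E=\eta+1/(\eta T)$, so that $E\ge2/\sqrt T$. Let $C_2$ be a large absolute constant, chosen before $C$.

**Case 1: $\beta(T)/\log T\le C_2E$.** Take $\gamma=\frac14\delta\sigma^2\min\{1,E\}$. A settled time would imply $\eta T>\delta/\gamma$ and $\eta(\delta/\gamma-1)<\sigma^{-2}$. These give $E<3\gamma/(\delta\sigma^2)\le3E/4$, which is impossible. So every time is unsettled. Proposition B.1(a) gives $\mathcal E(\overline\Theta)>\gamma/15000$, which is the claimed bound in this case.

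**Case 2: $\beta(T)/\log T>C_2E$.** Here $E<1$, so $\eta\ge1/T$. Take
$$m=\min\{N,\lfloor T/20\rfloor\},\qquad\gamma=\frac{c_2\,\beta(T)}{\log T},\qquad c_2=\min\Big\{\sigma,\frac1{40C_1}\Big\}.$$
Then $\beta(m)\ge\beta(T)/40\ge C_1\gamma\log T$. Also $\sqrt m\,\beta(m)\ge C_1$. For $m=N$ this follows as in Section B.3. Otherwise it follows from $m\ge T/40$ and $\beta(T)\ge2C_2/\sqrt T$. Thus (6) holds.

Let $n_1=\lceil\delta/(4\gamma\eta)\rceil$. Since $\gamma\ge c_2C_2E$, for $C_2$ and $T$ large we have
$$n_1\le1+\frac{\delta T}{4c_2C_2}\le\frac T{20},\qquad n_1\eta^2\le1+\frac\delta{4c_2C_2}\le\sigma^{-2}.$$
Hence every $t>T/10$ is $m$-exposed, with $\tau=t-n_1$. These times carry weight at least $9/10$ in $\overline\Theta$. Proposition B.1(b) gives $\mathcal E(\overline\Theta)>\gamma/15000$, which completes the proof. ∎
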